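\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{txfonts}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\RCA}{\mathsf{RCA}_0}
\newcommand{\WKL}{\mathsf{WKL}_0}
\newcommand{\RT}{\mathsf{RT}^2}
\newcommand{\EM}{\mathsf{EM}}
\newcommand{\Free}{\mathsf{Free}}
\newcommand{\sfB}{\mathsf{B}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\sfQ}{\mathsf{Q}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calQ}{\mathcal{Q}}

\title{The s-logic of Ramsey-like theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The s-logic of Mummert, Saadaoui, and Sovine governs the implications and nonimplications among arbitrary subsystems of second-order arithmetic. We determine what it becomes when the subsystems must be Ramsey-like theorems, which assert that every coloring of pairs has an infinite set avoiding a given computable set of finite patterns. A countable s-theory is realized over $\RCA$ by such theorems if and only if it has a frame containing both constant valuations. For prime patterns, over $\omega$-models of $\WKL$, the exact condition is that the frame also be closed under meets. Every countable s-theory with a frame of the latter kind, and hence every satisfiable countable theory in the fragment $\calF_2$, is realized over $\RCA$ by theorems that have four colors and finitely many forbidden patterns. In particular, every countable upper semilattice embeds into these theorems.
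\end{abstract}

\maketitle

\section{Introduction}

Reverse Mathematics compares theorems by asking which of them imply which others over a weak base theory, usually $\RCA$~\cite{Simpson}. The answers are collected in diagrams of implications and nonimplications, known as zoos. Mummert, Saadaoui, and Sovine~\cite{MSS} introduced \emph{s-logic} to reason about these diagrams. They gave a complete tableau system for it, and four rules that are complete for a fragment $\calF_2$ in which most published results can be written. D'Agostino and Marcone~\cite{DM} gave a calculus for a larger fragment $\calF_3$, which permits disjunctions.

These completeness theorems refer to abstract sets of valuations. If a variable may stand for any sentence, the abstraction loses nothing for countable theories, because the Lindenbaum algebra of $\RCA$ is atomless. That argument, however, uses Rosser sentences, whereas the zoo is populated by combinatorial principles, and such principles might obey further laws. There could be a bound on the number of mutually independent principles of a given form. Or it could be that splitting a principle into two weaker ones, as Ramsey's theorem for pairs splits into its stable and cohesive parts, always comes to an end. We therefore ask: \emph{which s-theories can be realized by weakenings of Ramsey's theorem for pairs?}

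We answer this for the Ramsey-like theorems of Patey~\cite{PateyRL}, which say that every coloring of pairs has an infinite set avoiding certain finite patterns. For countable s-theories, the only restrictions are that the theorems can all be true together and can all be false together (Theorem~\ref{thm:all}). If the forbidden patterns are prime, and implication is taken over $\omega$-models of $\WKL$, exactly one more law appears: the valuations are closed under meets (Theorem~\ref{thm:prime}). This is the closure property of the implications in $\calF_2$, so the fragment that was chosen in~\cite{MSS} on empirical grounds turns out to describe a natural class of principles. The proof shows that every satisfiable countable theory in $\calF_2$ is realized over $\RCA$ by consequences of the Erd\H{o}s--Moser theorem, each forbidding only finitely many patterns.

Earlier work on Ramsey-like theorems has located particular dividing lines. Lerman, Solomon, and Towsner~\cite{LST} separated the Erd\H{o}s--Moser theorem from $\RT_2$, and Patey~\cite{PateyThin} showed that the thin set theorems for pairs form a strictly descending chain. Mimouni and Patey~\cite{MP} characterized the two-color patterns whose avoidance preserves several forms of hyperimmunity. Le~Hou\'erou and Patey~\cite{LP} characterized those whose avoidance implies $\RT_2$ over $\omega$-models. We know of no published result that determines which diagrams occur, even among finite ones. Our forcing descends from that of~\cite{LST,PateyIter,MP}, and the property it preserves is a higher-dimensional relative of the hyperimmunity notion of Liu and Patey~\cite{LiuPatey}. The finite combinatorics is supplied by a structural Ramsey theorem of Evans, Hubi\v{c}ka, and Ne\v{s}et\v{r}il~\cite{EHN}.

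For programs that maintain a zoo, the conclusion is that no new rule of inference in $\calF_2$ or $\calF_3$ becomes sound when all the entries are known to be Ramsey-like. Two matters are not settled here. We do not know whether closure under meets holds for prime theorems over all models of $\RCA$. We also do not know whether finitely many patterns per theorem suffice for infinite theories in~$\calF_3$.

\section{Frames, patterns, and interpretations}

In this section, we recall the semantics of s-logic and describe the interpretations to be studied. The set of propositional variables is always finite or countable. Some such restriction is necessary, since there are only countably many sentences to assign.

\begin{definition}[s-logic~\cite{MSS,DM}]
An \emph{s-formula} is an expression $A \strictif B$ or $A \not\strictif B$ with $A$ and $B$ propositional, and an \emph{s-theory} is a set of s-formulas. A \emph{frame} is a nonempty set of valuations. It satisfies $A \strictif B$ if all its members make $A \to B$ true, and satisfies $A \not\strictif B$ otherwise. An s-formula belongs to $\calF_3$ if $A$ is a nonempty conjunction of variables and $B$ is a nonempty disjunction of variables. It belongs to $\calF_2$ if, moreover, $B$ is a single variable.
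\end{definition}

\begin{definition}
The \emph{meet} of a set of valuations makes a variable true when every member of the set does. A frame is \emph{bounded} if it contains both constant valuations. A \emph{Horn frame} is a bounded frame that contains the meet of any two of its members.
\end{definition}

A satisfiable s-theory $\Gamma$ is satisfied by the frame of all valuations that respect its strict implications. This frame is bounded if $\Gamma \subseteq \calF_3$, and is a Horn frame if $\Gamma \subseteq \calF_2$.

\begin{definition}[Patterns]
A \emph{pattern} of size $n$ is a function $p \colon [n]^2 \to \omega$, where $n = \{0,\dots,n-1\}$. It is a \emph{$k$-pattern} if its values are less than $k$. Under a coloring $f$ of pairs, a set $\{x_0 < \dots < x_{n-1}\}$ \emph{realizes} $p$ if $f(x_i,x_j) = p(i,j)$ for all $i<j$. A set \emph{avoids} a set $W$ of patterns if none of its subsets realizes a member of~$W$.

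A \emph{module} of a finite ordered set with colored pairs is an interval $J$ such that each point outside $J$ has the same color to all points of $J$. A pattern of size $n \geq 3$ is \emph{prime} if it has no module $J$ with $1 < |J| < n$.
\end{definition}

\begin{definition}[Ramsey-like theorems]
Let $W$ be a nonempty computable set of nonconstant $k$-patterns. The \emph{Ramsey-like theorem} $\RT_k(W)$ states that for every $f \colon [\mathbb{N}]^2 \to k$ there is an infinite set that avoids $W$. Here $W$ is named by a $\Sigma^0_1$ formula, or by a list if it is finite. The theorem is \emph{finitely based} if $W$ is finite, and \emph{prime} if all members of $W$ are prime.
\end{definition}

Each of these statements is true, by Ramsey's theorem. Each can be applied within any infinite set, so $\RCA$ proves that $\RT_k(W \cup W')$ is equivalent to $\RT_k(W) \land \RT_k(W')$.

\begin{example}
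Forbidding all nonconstant $2$-patterns of size $3$ gives $\RT_2$. Forbidding only the two prime ones, in which $p(0,1) = p(1,2) \neq p(0,2)$, gives the Erd\H{o}s--Moser theorem $\EM$. If $\mathcal{G}$ is a set of finite graphs, we write $\Free(\mathcal{G})$ for the statement that every graph on $\mathbb{N}$ has an infinite induced subgraph with no induced copy of a member of $\mathcal{G}$. This is $\RT_2(W)$, where $W$ consists of all orderings of members of~$\mathcal{G}$.
\end{example}

\begin{definition}[Realization]
An \emph{interpretation} assigns a sentence of second-order arithmetic to each variable. Each structure $M$ then determines a valuation $w_M$. The interpretation \emph{realizes} $\Gamma$ \emph{over $\RCA$} if the frame $\{w_M : M \vDash \RCA\}$ satisfies $\Gamma$. A \emph{Scott set} is an $\omega$-model of $\WKL$, and realization \emph{over Scott sets} is defined in the same way, with $M$ ranging over Scott sets.
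\end{definition}

Thus realization over $\RCA$ reads $\strictif$ as provable implication and $\not\strictif$ as its failure. The next lemma is the only property of prime patterns that our forcing uses.

\begin{lemma}[Substitution]\label{lem:sub}
Let $W$ be a set of prime patterns, let $J$ be a module of a finite set $D$, and let $y \in J$. If $J$ and $(D \setminus J) \cup \{y\}$ avoid $W$, then so does~$D$.
\end{lemma}
\begin{proof}
If $D' \subseteq D$ realizes a member of $W$, then $D' \cap J$ is a module of $D'$. Hence either $D' \subseteq J$, or $D'$ has at most one point in $J$. In the second case, that point, if there is one, may be replaced by~$y$.
\end{proof}

\section{Construction of models}

In this section, we build Scott sets in which prescribed prime theorems hold and other Ramsey-like theorems fail. A single computable coloring will witness all the failures. For sets of numbers, $D < Y$ means that each element of $D$ is less than each element of~$Y$.

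\begin{definition}
A coloring $g \colon [\omega]^2 \to \omega$ \emph{displays} a pattern $r$ of size $m$ \emph{at scale} $h \colon \omega \to \omega$ if there are intervals $I_0 < \dots < I_{m-1}$, of the form $I_j = [n_j, n_j + h(n_j)]$, such that $g$ has constant value $r(i,j)$ on $I_i \times I_j$ whenever $i<j$.
\end{definition}

A pattern displayed at scale $h$ is displayed at every scale bounded by $h$. The following construction is essentially that of~\cite[Theorem~2.4]{MP}.

\begin{lemma}\label{lem:g}
Some computable coloring $g$ displays every pattern at every computable scale.
\end{lemma}
\begin{proof}
There is one requirement for each pair $(e,r)$ of an index and a pattern, and the requirements are ordered by priority in type $\omega$. Each has a list of intervals and a marker. The $s$th requirement starts at stage $s$ with an empty list and marker~$s$.

At stage $s$, a requirement $(e,r)$ with marker $n$ needs attention if its list is shorter than the size of $r$, the computation $\varphi_e(n)$ has converged, and $n + \varphi_e(n) < s$. The first such requirement, if any, appends $[n,s-1]$ to its list and moves its marker to $s$. All started requirements of lower priority then empty their lists and move their markers to $s$. This keeps all listed intervals disjoint. Next, for each $(e,r)$ whose list $I_0,\dots,I_{j-1}$ is shorter than the size of $r$, put $g(x,s) = r(i,j)$ for $x \in I_i$. Put $g(x,s) = 0$ for all other $x<s$.

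By induction, each requirement acts finitely often. If $\varphi_e$ is total, the final list of $(e,r)$ has full length, and initial segments of its intervals display $r$ at scale~$\varphi_e$.
\end{proof}

We fix this coloring $g$ from now on.

\begin{definition}
Let $V$ be a set of patterns.
\begin{enumerate}
\item $V$ is \emph{$Z$-robust} if there is an $N$ such that, at each $Z$-computable scale, $g$ displays some member of $V$ of size at most~$N$.
\item For $\sfQ = \RT_k(W)$, let $V^{\sfQ}$ be the set of patterns $r$, of any size $m$, with the following property. For all $c \colon m \to k$ and $d \colon [m]^2 \to k$, some $A \subseteq m$ is monochromatic under $c$, avoids $W$ under $d$, and realizes a member of $V$ under~$r$.
\item $V$ \emph{survives} a set $\calQ$ of Ramsey-like theorems if $V$ is nonempty and remains so after any finite sequence of the operations $V \mapsto V^{\sfQ}$ with $\sfQ \in \calQ$.
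\end{enumerate}
\end{definition}

If $V$ is computable, then so is $V^{\sfQ}$. We will use the hyperimmune-free basis theorem~\cite{JS} in relativized form: each nonempty $\Pi^0_1(Z)$ class of functions into a fixed finite set has a member $c$ such that every $(Z \oplus c)$-computable function is bounded by a $Z$-computable one.

\begin{lemma}[Preservation]\label{lem:pres}
Let $\sfQ = \RT_k(W)$ be prime and let $f \colon [\omega]^2 \to k$ be $Z$-computable. There is an infinite set $H$, avoiding $W$ under $f$, such that $V$ is $(Z \oplus H)$-robust whenever $V$ is computable and $V^{\sfQ}$ is $Z$-robust.
\end{lemma}
\begin{proof}
Avoidance refers to $f$ unless another coloring is named. Call $X$ \emph{tame} if every $(Z \oplus X)$-computable function is bounded by a $Z$-computable one. Call $Y$ \emph{uniform over} $D$ if $D < Y$ and, for each $x \in D$, the color $f(x,y)$ is the same for all $y \in Y$. If $D$ is finite, each infinite $X$ has an infinite $(Z \oplus X)$-computable subset that is uniform over~$D$.

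A \emph{condition} is a pair $(E,X)$ in which $E$ is finite, $X$ is infinite, tame, and uniform over $E$, and $E \cup \{y\}$ avoids $W$ for $y \in X$. A condition $(E',X')$ \emph{extends} $(E,X)$ if $E \subseteq E' \subseteq E \cup X$ and $X' \subseteq X$. By Lemma~\ref{lem:sub},
\begin{equation}\label{eq:star}
\text{if a finite $D \subseteq X$ avoids $W$, then $E \cup D$ avoids $W$.}
\end{equation}
Sets of size two avoid $W$, so every condition has an extension with a larger first coordinate. We form a sequence of extensions beginning with $(\emptyset,\omega)$, enlarging the first coordinate infinitely often, and let $H$ be the union of the first coordinates. Then $H$ is infinite and avoids~$W$.

Let $V$ be computable, let $N$ witness that $V^{\sfQ}$ is $Z$-robust, and let $\Phi$ be a Turing functional. There are countably many such triples. It therefore suffices to extend a given condition $(E,X)$ so as to ensure that, if $\Phi^{Z \oplus H}$ is total, then $g$ displays at this scale a member of $V$ of size at most $N$. For finite nonempty $D$, write $\Phi^D(n)$ for the computation with oracle $Z \oplus D$, regarded as divergent if it queries $D$ beyond $\max D$.

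\textbf{Case 1:} There are $n$ and an extension $(E',X')$ such that $\Phi^{E' \cup \rho}(n)$ diverges for every finite nonempty $\rho \subseteq X'$ that avoids $W$. This extension ensures that $\Phi^{Z \oplus H}(n)$ diverges.

\textbf{Case 2:} Otherwise. Call a finite nonempty $K \subseteq X$ \emph{$(n,b)$-good} if it is uniform over $[0,n]$ and has the following property. Whenever $D \subseteq X \cap [0,n]$ and $E \cup D \cup \{\min K\}$ avoids $W$, there is a nonempty $\rho \subseteq K$, avoiding $W$, such that $\Phi^{E \cup D \cup \rho}(n)$ converges within $b$ steps to a value at most~$b$.

We claim that for each $n$ there are $b$ and $U \subseteq X \cap (n,n+b]$ such that $U$ is uniform over $[0,n]$ and every coloring of $U$ with $k^N$ colors has a monochromatic $(n,b)$-good subset. Suppose not, and take an infinite $(Z \oplus X)$-computable $Y \subseteq X$ that is uniform over $[0,n]$. Consider the colorings $c \colon Y \to k^N$ under which no monochromatic set is $(n,b)$-good for any $b$. They form a $\Pi^0_1(Z \oplus X)$ class, which is nonempty by compactness. Choose a member $c$ with $X \oplus c$ tame, and an infinite color class $Y'$ of $c$. For each $D \subseteq X \cap [0,n]$ such that $E \cup D \cup \{y\}$ avoids $W$ for $y \in Y$, the pair $(E \cup D, Y')$ is a condition extending $(E,X)$. Since Case~1 fails, there is a finite nonempty $\rho_D \subseteq Y'$, avoiding $W$, for which $\Phi^{E \cup D \cup \rho_D}(n)$ converges. The union of the finitely many sets $\rho_D$ is monochromatic and is $(n,b)$-good for large $b$. This contradiction proves the claim.

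Suitable $b_n$ and $U_n$ can be found by a $(Z \oplus X)$-computable search, so there is a $Z$-computable $h$ with $b_n \leq h(n)$ for all $n$. Some $r \in V^{\sfQ}$ of size $m \leq N$ is displayed at scale $h$, by intervals $I_j = [n_j, n_j + h(n_j)]$. Note that $U_{n_j} \subseteq I_j$. Choose an infinite tame $X' \subseteq X$ that is uniform over $[0, \max I_{m-1}]$. Each $x \in U_{n_i}$ has a single color to each of the sets $U_{n_{i+1}}, \dots, U_{n_{m-1}}, X'$. Coloring $x$ by this list, we obtain a monochromatic $(n_i,b_{n_i})$-good set $K_i \subseteq U_{n_i}$. Then $f$ has a constant value $d(i,j)$ on $K_i \times K_j$ for $i<j$, and a constant value $c(i)$ on $K_i \times X'$. Because $r \in V^{\sfQ}$, some $A \subseteq m$ is monochromatic under $c$, avoids $W$ under $d$, and realizes a member of $V$ under~$r$.

For each $i \in A$, in increasing order, we choose a nonempty $\rho_i \subseteq K_i$ that avoids $W$. Let $D_i$ be the union of the sets chosen earlier. Since $A$ avoids $W$ under $d$, repeated use of Lemma~\ref{lem:sub} shows that $D_i \cup \{\min K_i\}$ avoids $W$. By~\eqref{eq:star}, so does its union with $E$. Goodness now provides $\rho_i$ with
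\[
\Phi^{E \cup D_i \cup \rho_i}(n_i) \leq h(n_i).
\]
Let $D = \bigcup_{i \in A} \rho_i$, which avoids $W$ by Lemma~\ref{lem:sub} again. For $y \in X'$, the set $D$ is a module of $D \cup \{y\}$, because $c$ is constant on $A$. Hence $D \cup \{y\}$ avoids $W$, and $(E \cup D, X')$ is a condition by~\eqref{eq:star}. It ensures that $\Phi^{Z \oplus H}(n_i) \leq h(n_i)$ for all $i \in A$. If $\Phi^{Z \oplus H}$ is total, the member of $V$ realized by $A$ is therefore displayed at that scale.
\end{proof}

\begin{lemma}\label{lem:model}
Let $\calQ$ be a set of prime Ramsey-like theorems. There is a Scott set $M \vDash \calQ$ such that, for each computable $V$ that survives $\calQ$, no infinite set in $M$ avoids $V$ under $g$. In particular, $M$ falsifies each Ramsey-like theorem $\RT_\ell(V)$ for which $V$ survives~$\calQ$.
\end{lemma}
\begin{proof}
We build $Z_0 \leq_T Z_1 \leq_T \cdots$ so that every computable $V$ that survives $\calQ$ is $Z_s$-robust. By Lemma~\ref{lem:g}, we may begin with $Z_0 = \emptyset$. The hyperimmune-free basis theorem lets us add a path through an infinite $Z_s$-computable binary tree while keeping this property. Lemma~\ref{lem:pres} lets us add a solution to a $Z_s$-computable instance of any $\sfQ \in \calQ$, since $V^{\sfQ}$ survives whenever $V$ does. With the usual bookkeeping, the sets computable from some $Z_s$ form a Scott set $M \vDash \calQ$.

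Given an infinite $H \in M$, let $h(n)$ be least with $n + h(n) \in H$. Some member of $V$ is displayed at scale $h$, and the right endpoints of the intervals realize it within $H$. For the last assertion, use the coloring $\min(g,\ell-1)$.
\end{proof}

We can now establish the laws that Ramsey-like theorems obey.

\begin{theorem}[Soundness]\label{thm:sound}
For any interpretation by Ramsey-like theorems, the frame of all Scott sets and the frame of all models of $\RCA$ are bounded. If the theorems are prime, the frame of all Scott sets is a Horn frame.
\end{theorem}
\begin{proof}
All Ramsey-like theorems hold in the standard model. All of them fail in the model given by Lemma~\ref{lem:model} with $\calQ = \emptyset$.

For the second statement, let $M_0$ and $M_1$ be Scott sets, let $\calQ$ be the set of prime theorems true in both, and let $M$ be given by Lemma~\ref{lem:model}. To see that $w_M$ is the meet of $w_{M_0}$ and $w_{M_1}$, it is enough to show that $V$ survives $\calQ$ whenever $\RT_\ell(V)$ fails in some~$M_i$.

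Fix a coloring $f \in M_i$ under which no infinite set in $M_i$ avoids $V$, and let $\sfQ = \RT_k(W)$ be in $\calQ$. We show that no infinite $X \in M_i$ avoids $V^{\sfQ}$ under $f$. Then $V^{\sfQ}$ is nonempty, and the argument can be iterated. Suppose that $X$ does avoid $V^{\sfQ}$. Each finite initial segment of $X$ then has $k$-colorings $c$ of its points and $d$ of its pairs such that no subset is monochromatic under $c$, avoids $W$ under $d$, and realizes a member of $V$ under $f$. By weak K\"onig's lemma, $M_i$ contains such colorings of all of $X$. Applying $\sfQ$ to $d$ within an infinite color class of $c$, we obtain an infinite set in $M_i$ that avoids $V$ under $f$. This contradicts the choice of~$f$.
\end{proof}

\subsection{Separation by free amalgamation}

To apply Lemma~\ref{lem:model} to particular theorems, we need a supply of patterns that survive.

\begin{definition}
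An \emph{arc structure} is a finite directed graph, with no loops and at most one arc between any two points, together with a coloring of its arcs and partial functions $\phi_1,\dots,\phi_L$ from arcs to points. The colors come from a fixed finite set of positive integers, and $L \geq 0$ is also fixed. A \emph{substructure} is induced on a subset that contains the function values of all arcs within it. The \emph{free amalgam} of two structures that intersect in a common substructure is their union, with no further arcs. A class of arc structures is \emph{free} if it is closed under isomorphism, substructures, free amalgams, and the deletion of an arc together with the values assigned to it.

If an arc structure $D$ is linearly ordered, its pattern $p_D$ gives each pair the color of the arc joining it, or $0$ if there is none. Two arcs in ordered structures are \emph{alike} if an order-preserving isomorphism between the substructures they generate carries one to the other.
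\end{definition}

We use the following case of~\cite[Theorem~1.3]{EHN}, which states that the orderings of a free amalgamation class, in a language with relations and partial functions, form a Ramsey class. \emph{If $A$ and $D$ are ordered members of a free class and $k \geq 1$, there is an ordered member $C$ such that, for every $k$-coloring of the copies of $A$ in $C$, there is a copy of $D$ in which all copies of $A$ have the same color.} A copy here is a substructure that is isomorphic as an ordered structure. When $L = 0$, this is a case of the Ne\v{s}et\v{r}il--R\"odl theorem~\cite{NR}.

\begin{theorem}[Separation]\label{thm:sep}
Let $\calC$ be a free class, and let $S$ be an ordered member of $\calC$ in which any two arcs of the same color are alike. Let $\calD$ consist of the ordered members of $\calC$ in which every arc is alike to an arc of $S$. Suppose that $\sfQ = \RT_k(W)$ is prime, and that every $D \in \calD$ avoids $W$ under $\pi \circ p_D$ for every $\pi \colon \omega \to k$. Then there is a Scott set $M \vDash \sfQ$ in which every infinite set has a subset realizing $p_S$ under~$g$.
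\end{theorem}
\begin{proof}
By Lemma~\ref{lem:model}, it is enough to show that $\{p_S\}$ survives $\{\sfQ\}$. For this, we show that if $p_D \in V$ for some $D \in \calD$, then $p_{C'} \in V^{\sfQ}$ for some $C' \in \calD$.

Consider the following ordered structures: a single point, two points with no arc, and, for each color used in $S$, the substructure generated by one distinguished arc of that color. Applying the quoted theorem once for each of them, we obtain an ordered $C \in \calC$ such that any $k$-colorings of the copies of these structures are simultaneously constant on some copy of $D$. Form $C'$ by deleting from $C$ every arc that lies in no copy of $D$. Each copy of $D$ in $C$ is still a copy in $C'$, and so $C' \in \calD$.

Let $c$ and $d$ be $k$-colorings of the points and pairs of $C'$. Color each copy in $C$ of one of the listed structures by the color of its point, its pair, or its distinguished arc. This yields a copy of $D$ on which $c$ is constant and $d$ has the form $\pi \circ p_D$. By hypothesis, the copy avoids $W$ under $d$. Hence $p_{C'} \in V^{\sfQ}$.
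\end{proof}

In a free amalgam, a set of points that are pairwise joined by arcs lies within one of the two factors, as do the function values of its arcs. The two classes below are defined by universal conditions on such sets, and are free for this reason.

\section{Two families}

In this section, we construct two families of prime theorems. The members of the first are mutually independent. The members of the second split without end.

\subsection{Forbidden induced subgraphs}

By a theorem of Erd\H{o}s~\cite{Erdos}, there are finite graphs whose girth and chromatic number are both arbitrarily large. Let $H_0$ be the $5$-cycle, and let $H_{i+1}$ be the first connected graph, in a fixed effective list, whose girth and chromatic number exceed the number of vertices of $H_i$. As is well known, there is no homomorphism between distinct members of such a sequence. Indeed, if $i<j$, then $H_j$ has larger chromatic number than $H_i$, while an image of the nonbipartite graph $H_i$ in $H_j$ would be a forest.

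The \emph{cone} over a graph is formed by adding an apex adjacent to all its vertices. Let $G_i$ be obtained from the cone over $H_i$ by attaching a new leaf $v'$ to each vertex~$v$.

\begin{theorem}[Independence]\label{thm:ind}
Every ordering of $G_i$ is prime. For each $i$, there is a Scott set in which $\Free(\{G_j : j \neq i\})$ holds and $\Free(\{G_i\})$ fails.
\end{theorem}
\begin{proof}
Let $J$ be a module with at least two points. It cannot consist only of leaves, since no vertex is adjacent to two leaves. If $J$ contains a vertex $v$ of the cone, then it contains $v'$, which has no other neighbor. It then contains every other neighbor of $v$, since these are not adjacent to $v'$. The cone is connected, so $J$ is all of~$G_i$.

Form $S$ by ordering $G_i$, directing its edges upward, and giving each edge its own color. Take $L=0$, and let $\calC$ be the free class of structures with these colors in which every triangle of arcs is isomorphic to a triangle of $S$. In a member of $\calC$, an arc whose color is that of the arc $(u,v)$ of $S$ \emph{labels} its tail with $u$ and its head with $v$. In any triangle, each point receives the same label from both of its arcs, and the three labels form a triangle of~$G_i$.

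Suppose that the underlying graph of some $D \in \calC$ contains, as a subgraph, the cone over a connected graph $H$. By connectedness, all arcs of this cone at the apex give the apex the same label $u$. The labels that they give to their other ends form a homomorphism from $H$ into the neighborhood of $u$ in $G_i$. Apart from isolated vertices, this neighborhood is $H_i$, a star, or empty, because $H_i$ has no triangle. So $H$ maps homomorphically to $H_i$. It follows that the underlying graph of $D$ contains neither a clique on four vertices nor any $G_j$ with $j \neq i$.

Now order $D$, let $\pi \colon \omega \to 2$, and regard $\pi \circ p_D$ as a graph. If $\pi(0) = 0$, it is a subgraph of the underlying graph of $D$, and contains no $G_j$ with $j \neq i$. If $\pi(0) = 1$, its complement is such a subgraph. It then has no four independent vertices, and so no induced $G_j$ at all. Theorem~\ref{thm:sep} gives a Scott set satisfying $\Free(\{G_j : j \neq i\})$ in which the graph $\{\{x,y\} : g(x,y) \neq 0\}$ is a counterexample to $\Free(\{G_i\})$.
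\end{proof}

\subsection{Chains}

Let $\gamma$ be the following pattern on $\{0,\dots,8\}$. The pairs $\{0,1\}$ and $\{7,8\}$ have color $2$. The other consecutive pairs have color $1$, as do the four pairs between $\{0,1\}$ and $\{7,8\}$. All remaining pairs have color $0$. Let $\gamma^*$ be the same pattern, except that $\{7,8\}$ has color~$3$.

\begin{definition}
Fix a coloring $f$ of pairs. A \emph{chain of length $\ell \geq 1$} is a set $\{x_0 < \dots < x_{7\ell+1}\}$ in which each \emph{window} $\{x_{7a}, \dots, x_{7a+8}\}$, for $a<\ell$, realizes $\gamma$. Its \emph{links} are the pairs $e_a = (x_{7a}, x_{7a+1})$ for $a \leq \ell$, and its \emph{bit} is $\min(1, f(x_0,x_{7\ell}))$.

We define \emph{$\sigma$-chains}, of length $2^{|\sigma|}$, by recursion on the binary string $\sigma$. For the empty string they are the chains of length $1$. A $\sigma i$-chain is a chain with bit $i$ that is the union of two $\sigma$-chains, the last link of one being the first link of the other. Let $W_\sigma$ be the finite set of $4$-patterns whose whole domain is a $\sigma$-chain, and put
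\[
\sfB = \RT_4(\{\gamma^*\}), \qquad \sfP_\sigma = \RT_4(W_\sigma).
\]
\end{definition}

In all these patterns, consecutive points have nonzero color and points at distance two have color $0$. A point just outside a proper interval of size at least two therefore distinguishes the two nearest points of the interval. Thus $\sfB$ and the theorems $\sfP_\sigma$ are prime. They are also consequences of $\EM$ over $\RCA$, since $\EM$ yields an infinite set on which color $1$ is transitive, and transitivity fails on the points $2,3,4$ of each pattern.

\begin{theorem}[Splitting]\label{thm:split}
For every binary string $\sigma$, the following hold.
\begin{enumerate}
\item $\RCA + \sfB$ proves $\sfP_\sigma \leftrightarrow \sfP_{\sigma 0} \land \sfP_{\sigma 1}$.
\item There is a Scott set that satisfies $\sfB$, falsifies $\sfP_\sigma$, and satisfies $\sfP_\tau$ for every other $\tau$ of the same length.
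\end{enumerate}
\end{theorem}
\begin{proof}
(1) The forward implication holds because each $\sigma i$-chain contains a $\sigma$-chain. For the converse, let $f$ be given, and take an infinite $X$ containing no $\sigma 0$-chain and no $\sigma 1$-chain. Call a pair \emph{marked} if it is the last link of a $\sigma$-chain in $X$. This is decided by a bounded search, and marked pairs have color $2$. Let $f^*$ give color $3$ to the marked pairs and agree with $f$ elsewhere. By $\sfB$, some infinite $Y \subseteq X$ avoids $\{\gamma^*\}$ under~$f^*$.

Suppose that $Y$ contains a $\sigma$-chain for $f$. Its last link is marked. Its first link is not, for otherwise $X$ would contain a $\sigma 0$-chain or a $\sigma 1$-chain. So some window begins with an unmarked link and ends with a marked one. No other pair in that window has color $2$, and hence the window realizes $\gamma^*$ under $f^*$. This contradicts the choice of~$Y$.

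(2) Let $n = |\sigma|$ and $L = 2^n$. The idea is to make each link predict the first points of the next $L$ links, as a vertex of a shift graph constrains its successors. Let $\calC$ be the free class of arc structures, with colors $1$ and $2$ and functions $\phi_1,\dots,\phi_L$, that satisfy these conditions:
\begin{itemize}
\item[(a)] Each $\phi_i$ is defined exactly on the arcs of color~$2$.
\item[(b)] No triangle of arcs has more than one arc of color $2$, and no four points are pairwise joined by arcs of color~$1$.
\item[(c)] If $e$ and $e'$ are arcs of color $2$, and there is an arc of color $1$ from each point of $e$ to each point of $e'$, then $\phi_1(e)$ is the tail of $e'$, and $\phi_{i+1}(e) = \phi_i(e')$ for $1 \leq i < L$.
\end{itemize}

To define $S$, color the pairs from $\omega$ so that each interval $[7a,7a+8]$ realizes $\gamma$, each pair $\{7a, 7(a+2^{j+1})\}$ with $j<n$ has color $\sigma(j)$, and all other pairs have color $0$. Let $S$ have domain $[0,7L+1] \cup \{7a : a \leq 2L\}$, with an upward arc on each pair of nonzero color, and with
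\[
\phi_i(7a,7a+1) = 7(a+i) \qquad (0 \leq a \leq L,\ 1 \leq i \leq L).
\]
The interval $[0,7L+1]$ is a $\sigma$-chain. An arc of color $1$ generates only its own two points, and the substructures generated by the arcs of color $2$ are translates of one another. So arcs of the same color are alike.

We check that $S \in \calC$. Condition~(a) is clear, and the hypothesis of~(c) holds only for consecutive links, where the conclusion is immediate. The arcs of color $2$ are disjoint, which gives the first half of~(b). Suppose that four points are pairwise joined in color $1$. None is congruent to $2,\dots,6$ modulo $7$, since such a point lies on only two arcs. None has the form $7a+1$, since the other three would lie in the two neighboring links, and two of them would be joined in color $2$. So all four are multiples of $7$, and each of their differences is $7$ times a power of $2$. A sum of two powers of $2$ is a power of $2$ only if they are equal. The three gaps are therefore equal, and their sum is not $7$ times a power of $2$. This proves~(b).

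Let $W$ be the union of $\{\gamma^*\}$ and the sets $W_\tau$ with $|\tau| = n$ and $\tau \neq \sigma$. We verify the hypothesis of Theorem~\ref{thm:sep} for $\RT_4(W)$. Take $D \in \calD$ and $\pi \colon \omega \to 4$. The coloring $\pi \circ p_D$ has at most three values, so no set realizes $\gamma^*$ under it. Suppose that it has a $\tau$-chain $\{x_0 < \dots < x_{7L+1}\}$, with $|\tau| = n$. We show that $\tau = \sigma$.

Since $\gamma$ uses the colors $0,1,2$, the map $\pi$ permutes these colors. The set $\{x_0,x_2,x_4,x_6\}$ is monochromatic, so by~(b) it carries no arcs, and $\pi(0) = 0$. If $\pi$ exchanged $1$ and $2$, the triangle $\{x_0,x_1,x_7\}$ would violate~(b). Thus $\pi \circ p_D = p_D$. All arcs of $D$ point upward, being alike to arcs of $S$, so~(c) applies to each pair of consecutive links. For $1 \leq \ell \leq L$, it gives
\[
\phi_\ell(e_0) = \phi_{\ell-1}(e_1) = \dots = \phi_1(e_{\ell-1}) = x_{7\ell}.
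\]
The arc $e_0$ is alike to the arc $(0,1)$ of $S$. Hence $\{x_0,x_{7\ell}\}$ has the color that $\{0,7\ell\}$ has in $S$. Taking $\ell = 2^{j+1}$, we obtain $\tau(j) = \sigma(j)$ for every $j<n$, as required.

Theorem~\ref{thm:sep} now gives a Scott set satisfying $\RT_4(W)$ in which every infinite set contains a $\sigma$-chain for the coloring $\min(g,3)$.
\end{proof}

\section{Completeness}

In this section, we show that Theorem~\ref{thm:sound} lists all the laws. We begin with a lemma that converts a tree of sentences into an interpretation.

\begin{lemma}\label{lem:real}
Let $\sfB$ and $\sfP_\sigma$, for $\sigma \in 2^{<\omega}$, be any sentences with properties~(1) and~(2) of Theorem~\ref{thm:split}, and let $R$ be a bounded frame. Suppose either that $R$ is a Horn frame, or that
\begin{enumerate}
\item[(3)] $\RCA + \sfB$ proves $\sfP_\sigma \lor \sfP_\tau$ for all distinct $\sigma$ and $\tau$ of the same length.
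\end{enumerate}
Then the set of s-formulas satisfied by $R$ is realized, both over $\RCA$ and over Scott sets, by an interpretation of the form
\[
X \mapsto \sfB \land \bigwedge_{\sigma \in T_X} \sfP_\sigma,
\]
where each $T_X$ is finite and nonempty. If there are finitely many variables, then for every sufficiently large $n$ it is enough to have these sentences and hypotheses for strings of length $n$, omitting~(1).
\end{lemma}
\begin{proof}
Replacing $R$ by its closure in the product topology changes neither the hypotheses nor the s-formulas it satisfies. Then $R$ is a nonempty compact metrizable space, so there is a continuous map $z \mapsto w_z$ from $2^\omega$ onto $R$. For each variable $X$, the set $\{z : w_z(X) = F\}$ is clopen, and it is nonempty because $R$ is bounded. Let $T_X$ be a finite set of strings whose cylinders have this set as their union.

Fix a finite set $\Delta$ of variables, and an $n$ that bounds the lengths of the strings in $T_X$ for $X \in \Delta$. For $|\sigma| = n$, the valuations $w_z$ with $z$ extending $\sigma$ have a common restriction $w_\sigma$ to $\Delta$. The $w_\sigma$ are exactly the restrictions of members of $R$. It suffices to show that they are also exactly the restrictions of the valuations $w_M$, for either class of models.

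Let $M \vDash \RCA$. If $\sfB$ fails in $M$, then $w_M$ is constantly false, and belongs to $R$. If $\sfB$ holds, then by~(1) the restriction of $w_M$ to $\Delta$ is the meet of
\[
\{ w_\sigma : |\sigma| = n \text{ and } M \vDash \lnot \sfP_\sigma \}.
\]
If this set is empty, its meet is constantly true. Under~(3) the set has at most one member, and in a Horn frame finite meets are available. In every case, the meet is the restriction of a member of $R$. Conversely, (2)~shows that each $w_\sigma$ arises from a Scott set.

If there are finitely many variables, choose all the sets $T_X$ to consist of strings of one length $n$, and let $\Delta$ contain every variable. Then~(1) is not used.
\end{proof}

\begin{theorem}[Completeness for prime theorems]\label{thm:prime}
The following are equivalent for a countable s-theory~$\Gamma$.
\begin{enumerate}
\item $\Gamma$ is satisfied by a Horn frame.
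\item $\Gamma$ is realized over Scott sets by prime Ramsey-like theorems.
\item Some interpretation by finitely based prime Ramsey-like theorems with four colors, each provable in $\RCA + \EM$, realizes $\Gamma$ both over $\RCA$ and over Scott sets.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (3) implies (2), and (2) implies (1) by Theorem~\ref{thm:sound}. Given~(1), apply Lemma~\ref{lem:real} to the sentences of Theorem~\ref{thm:split}. The sentence assigned to $X$ is equivalent over $\RCA$ to $\RT_4(\{\gamma^*\} \cup \bigcup_{\sigma \in T_X} W_\sigma)$, which has the properties listed in~(3).
\end{proof}

\begin{corollary}[Completeness for $\calF_2$]
Let $\Gamma$ be a satisfiable countable s-theory in $\calF_2$, and let $\psi \in \calF_2$. Then $\psi$ is derivable from $\Gamma$ by the rules (I), (W), (HS), and (N) of~\cite{MSS} if and only if every interpretation by finitely based Ramsey-like theorems that realizes $\Gamma$ over $\RCA$ also realizes~$\psi$.
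\end{corollary}
\begin{proof}
By~\cite[Section~4]{MSS}, $\psi$ is derivable exactly when every frame satisfying $\Gamma$ satisfies $\psi$. This gives one direction. If $\psi$ is not derivable, then $\Gamma$ together with the opposite of $\psi$ is a satisfiable theory in $\calF_2$. It has a Horn frame, so Theorem~\ref{thm:prime} realizes it.
\end{proof}

We now drop the assumption of primality. Disjunctions will be expressed by placing one pattern after another, much as with the join of patterns in~\cite{MP}.

\begin{theorem}[Completeness for Ramsey-like theorems]\label{thm:all}
The following are equivalent for a countable s-theory~$\Gamma$.
\begin{enumerate}
\item $\Gamma$ is satisfied by a bounded frame.
\item $\Gamma$ is realized over $\RCA$ by Ramsey-like theorems.
\item $\Gamma$ is realized over Scott sets by Ramsey-like theorems.
\end{enumerate}
Four colors suffice, and if $\Gamma$ is finite the theorems may be taken to be finitely based.
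\end{theorem}
\begin{proof}
By Theorem~\ref{thm:sound}, each of (2) and (3) implies (1). For the converse, we apply Lemma~\ref{lem:real} to a new family of sentences, all written using one $\Sigma^0_1$ definition of the sequence $(G_i)$. Let $N_\sigma$ be the set of numbers whose binary digits, read from the least significant and padded with zeros, begin with $\sigma$. Let $\sfP_\sigma$ be $\Free(\{G_i : i \in N_\sigma\})$. Regard a $4$-coloring as a pair of graphs, and let $\sfB$ be $\RT_4(W)$, where a member of $W$ consists of an induced copy of some $G_i$ in the first graph, followed by an induced copy of some $G_j$ in the second, with $i \neq j$.

The first hypothesis of the lemma holds because $N_\sigma = N_{\sigma 0} \cup N_{\sigma 1}$. For the second, choose $i \in N_\sigma$ and take the Scott set of Theorem~\ref{thm:ind}. It falsifies $\sfP_\sigma$ and satisfies the other $\sfP_\tau$ of that length. It also satisfies $\sfB$, as we see by applying $\Free(\{G_j : j \neq i\})$ to the two graphs in turn. For the third, argue in $\RCA$, and suppose that $\sfP_\sigma$ and $\sfP_\tau$ have counterexamples $G$ and $G'$. Every infinite set contains an induced copy in $G$ of some $G_i$ with $i \in N_\sigma$, and above it an induced copy in $G'$ of some $G_j$ with $j \in N_\tau$. Since $N_\sigma$ and $N_\tau$ are disjoint, $(G,G')$ is a counterexample to~$\sfB$.

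Each sentence produced by the lemma is equivalent to a single Ramsey-like theorem with four colors: add to $W$ every pattern whose first graph is forbidden by some $\sfP_\sigma$ with $\sigma \in T_X$.

If $\Gamma$ is finite, we may ignore the variables that do not occur in it and use the last statement of the lemma. The same argument then applies with $i$ and $j$ restricted to numbers below $2^n$, and all the sets of patterns are finite.
\end{proof}

\begin{corollary}
Every countable upper semilattice embeds into the finitely based Ramsey-like theorems with four colors, ordered by strength over $\RCA$, with joins going to conjunctions. Every countable distributive lattice embeds into the Ramsey-like theorems with four colors, not necessarily finitely based, with joins going to conjunctions and meets to disjunctions.
\end{corollary}
\begin{proof}
Take a variable $X_a$ for each element $a$. Let $\Gamma$ contain $X_a \strictif X_b$ when $b \leq a$, $X_a \not\strictif X_b$ otherwise, and $X_a \land X_b \strictif X_c$ when $c$ is the join of $a$ and $b$. This theory lies in $\calF_2$, and the characteristic functions of the principal ideals form a frame for it, so Theorem~\ref{thm:prime} applies. For a distributive lattice, add $X_c \strictif X_a \lor X_b$ when $c$ is the meet of $a$ and $b$. The prime ideals, together with the empty set and the whole lattice, give a bounded frame, so Theorem~\ref{thm:all} applies.
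\end{proof}

\begin{example}
Every satisfiable finite theory in $\calF_2$ is realized over $\RCA$ by statements $\Free(\mathcal{G})$ with $\mathcal{G}$ a finite set of graphs. To see this, apply the finite form of Lemma~\ref{lem:real} to a Horn frame, taking $\sfB$ to be a tautology and the $\sfP_\sigma$ to be the statements $\Free(\{G_i\})$ for $i < 2^n$. By contrast, the theory
\[
\{ X \strictif Y \lor Z, \quad X \not\strictif Y, \quad X \not\strictif Z \}
\]
has a bounded frame but no Horn frame. It is realized by finitely based Ramsey-like theorems, but it cannot be realized over Scott sets by prime ones.
\end{example}

\end{document}
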